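# Density-Optimal Sampling Grids for Compact Bands on Lattices and Time-Vertex Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sparsely the factors of a product graph can be sampled when the spectral support is an arbitrary compact set and the sampling set must be a Cartesian product, or *grid*. The factors are one arbitrary finite graph and $R$ infinite paths, and recovery must be stable on some neighborhood of the support. We prove that one family of grids, chosen without knowledge of the support, succeeds whenever any grid of smaller densities on the same graph vertices does. For a graph times one path, we find the exact minimum sampling rate. For the lattice $\mathbb Z^R$, we prove that grids come arbitrarily close to the Landau rate, the limit for unstructured sampling, once the necessary conditions on the sections of the support hold with a margin depending only on $R$. For $R=2$ we find the best constant. The stability constants depend on the support and are not estimated.

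**Index Terms:** Graph signal processing, Landau density, multiband signals, product graphs, universal sampling.

## 1. Introduction

Sensor recordings, images and videos live on products of simpler graphs. It is natural to sample them one factor at a time, for instance by reading the same sensors at the same instants. Ortiz-Jiménez et al. [1] designed such grids by minimizing the frame potential; see also [2–4].

The model of [1] takes the spectral support, or *band*, to be a product set. Any other band must first be enlarged to the product of its projections. For a thin diagonal band, such as that of a moving pattern, this rules out all subsampling.

Unstructured sampling does not have this defect. Its density must be at least the measure of the band [5], and multicoset patterns approach this *Landau rate* [6]. There are even universal sets that work for all compact bands of measure below their density [7, 8]. Critical sampling of time-vertex signals is treated in [9, 10], with sets that need not be grids, and necessary conditions for multichannel sampling appear in [11]. The finite problem underlying grids is the linear independence of selected columns of a Kronecker product. For two generic factors, [12] describes it in special cases, such as when one factor has at most three rows.

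In this paper, we show that on lattices the grid constraint costs nothing in density, provided that the axis-parallel sections of the band are small by a constant factor (Theorem 3). We also construct grids that are optimal for all compact bands at once (Theorem 1), and we determine the synchronous sampling rate of time-vertex signals on any finite graph (Theorem 2). These results allow an arbitrarily small guard band. Theorem 4 is a constant-factor counterpart for finite cycles of distinct prime lengths. We know of no earlier results of this kind for grids and general bands.

The proofs borrow several ideas. Lemma 1 adapts the folded Wronskian of Guruswami and Kopparty [13], and its use to replace generic matrices by structured ones is in the spirit of [14]. Condition (5) below is a semistability condition as in [15]. Deducing it from a spectral gap follows an idea from operator scaling [16], and we bound the gap by decoupling as in [17].

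## 2. Background and modeling

We write $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/\mathbb Z$, and use the maximum metric on $\mathbb T^R$. For a vector $a$ and an index set $S$, put $a_S=\prod_{r\in S}a_r$. A set $S\subseteq[R]$ is *proper* if $S\ne\emptyset,[R]$.

### 2.1. Graph signals

Let $\mathcal G_0$ be an undirected graph on $N_0$ vertices whose shift operator has the orthonormal eigenbasis $U_0=[u_1,\dots,u_{N_0}]$. Consider its product with $R$ copies of the infinite path $\mathbb Z$. A finite-energy signal on this product has the expansion

$$x(p,v)=\sum_{k=1}^{N_0}u_k(p)\int_{\mathbb T^R}\hat x(k,f)\,e^{2\pi i\langle f,v\rangle}\,df ,$$

where $p$ is a vertex of $\mathcal G_0$ and $v\in\mathbb Z^R$. A *band* is a nonempty compact set $\Omega\subseteq[N_0]\times\mathbb T^R$. The case $R=1$ describes time-vertex signals, and $N_0=1$ gives the lattice $\mathbb Z^R$.

### 2.2. Sampling grids

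Fix a nonempty set $\mathcal L_0$ of vertices of $\mathcal G_0$, and let $X_0$ consist of the corresponding rows of $U_0$. A *grid* is a set $\mathcal L=\mathcal L_0\times\mathcal L_1\times\dots\times\mathcal L_R$ with $\mathcal L_r\subseteq\mathbb Z$ for $r\geq1$. It is *stable* for a measurable frequency set if there is $A>0$ such that

$$\sum_{(p,v)\in\mathcal L}|x(p,v)|^2\ge A\|x\|^2\tag{1}$$

whenever $\hat x$ vanishes outside that set. It is *admissible* for a band $\Omega$ if it is stable for some neighborhood of $\Omega$.

The lower density $D^-(\mathcal L_r)$ is the limit inferior, as $T\to\infty$, of the minimum of $|\mathcal L_r\cap I|/T$ over intervals $I$ of $T$ integers.

**Definition 1 (Rate region).** The region $\mathcal D(\Omega)$ consists of the vectors $\delta\in(0,\infty)^R$ for which some admissible grid has $D^-(\mathcal L_r)<\delta_r$ for all $r\in[R]$.

## 3. Sampler design

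The budget in [1] is the total number of vertices selected from the factors. Its counterpart here is $\sum_r\delta_r$, to be minimized over $\mathcal D(\Omega)$. We first show that choosing the rates is the only design decision that depends on the band.

**Theorem 1.** *Fix $\mathcal G_0$, $\mathcal L_0$ and $R$. There is a residual, hence dense, set of $\theta\in\mathbb T^R$ with the following property. For every band $\Omega$ and every $\delta\in\mathcal D(\Omega)$, the grid with*

$$\mathcal L_r=\{v\in\mathbb Z:\ (v\theta_r\bmod 1)<\delta_r\},\qquad r\in[R],\tag{2}$$

*is admissible for $\Omega$.*

*Proof.* See Appendix B. ∎

For irrational $\theta_r$, the set (2) has density $\min(\delta_r,1)$. It is a simple quasicrystal in the sense of [8].

It remains to find the rate region. For $R=1$, let $J(f)=\{k:(k,f)\in\Omega\}$, and let $V(f)$ be the span of the columns of $X_0$ indexed by $J(f)$.

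**Theorem 2.** *Let $R=1$. If the columns of $X_0$ indexed by some $J(f)$ are dependent, then $\mathcal D(\Omega)$ is empty. Otherwise $\mathcal D(\Omega)=(\delta^\star,\infty)$, where*

$$\delta^\star=\max_{Z}\ \frac1{\dim Z}\int_{\mathbb T}\dim\big(V(f)\cap Z\big)\,df\tag{3}$$

*and $Z$ ranges over the nonzero subspaces of $\mathbb C^{|\mathcal L_0|}$.*

*Proof.* See Appendix C. ∎

On the lattice, let $d_S(\Omega)$ be the supremum of the $|S|$-dimensional measures of the sections of $\Omega$ obtained by fixing the coordinates outside $S$. In particular, $d_{[R]}(\Omega)=|\Omega|$ is the Landau rate.

**Theorem 3.** *Let $N_0=1$ and $R\ge2$, and let $\Omega\subseteq\mathbb T^R$ be a band.*

*(a) Every $\delta\in\mathcal D(\Omega)$ satisfies*

$$d_S(\Omega)<\delta_S\quad\text{for all nonempty }S\subseteq[R].\tag{4}$$

*(b) If (4) holds, then $3R\,\delta\in\mathcal D(\Omega)$.*

*(c) If $d_S(\Omega)<81^{-R}\delta_S$ for all proper $S$, then*

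$$\delta\in\mathcal D(\Omega)\iff\delta_1\cdots\delta_R>|\Omega| .$$

*(d) For $R=2$, the same equivalence holds whenever $d_{\{1\}}(\Omega)/\delta_1+d_{\{2\}}(\Omega)/\delta_2<1$. It can fail when this sum equals $1$.*

*Proof.* See Appendix E. ∎

Part (c) is the main result. It involves no oversampling factor, and its margin does not depend on the number, shape or position of the pieces of the band.

Part (b) rests on a finite statement, which we prove with the frame potential. For a finite set $\mathcal P$ of index tuples, let $d_S(\mathcal P)$ be the largest number of its elements that agree outside $S$.

**Theorem 4.** *Consider a product of cycles of distinct prime lengths $N_1,\dots,N_R$, and a set $\mathcal P\subseteq\prod_r\mathbb Z_{N_r}$ of discrete Fourier frequencies. Let $L_1,\dots,L_R$ be positive integers with $d_S(\mathcal P)\le L_S$ for all nonempty $S$. Then the first $\min(3RL_r,N_r)$ vertices of the cycles form a grid that determines every signal with spectrum in $\mathcal P$.*

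*Proof.* See Appendix D. ∎

By a dimension count, the hypothesis holds whenever some $L_1\times\dots\times L_R$ grid determines these signals.

## 4. Examples

### 4.1. Moving patterns

Let $\Omega\subset\mathbb T^R$ be the tube on which every $f_r$ is within $\beta/2$ of $f_1$, where $0<\beta<1$. All its projections equal $\mathbb T$, so a product-band model requires every vertex. However, $|\Omega|=\beta^{R-1}$, and $d_S(\Omega)\le\beta^{|S|}$ for proper $S$.

For small $\beta$, Theorem 3 and the arithmetic–geometric mean inequality give

$$\inf_{\delta\in\mathcal D(\Omega)}\sum_r\delta_r=R\,\beta^{1-1/R}.$$

For $R=2$ this holds for all $\beta\le1/4$. With $\beta=0.01$, any fraction above 10% of the rows and of the columns suffices.

### 4.2. Synchronous sensor networks

Take three sensors and four graph modes, with any three of the corresponding columns of $X_0$ independent. Let two modes occupy a closed frequency interval of length $\beta$, and let the other two occupy a disjoint interval of the same length.

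Counting degrees of freedom suggests the rate $4\beta/3$. But the two planes $V(f)\subset\mathbb C^3$ share a line, and (3) gives $\delta^\star=2\beta$. This obstruction is the one in [12, Example 1.4].

## 5. Conclusions

On products of a finite graph with paths, a fixed family of grids attains the whole rate region of every compact band. We computed that region for time-vertex signals. On lattices we determined it within a factor $3R$ in general, and exactly when the sections of the band are small.

Our results concern densities and do not estimate the constant in (1). We do not know the best margin for $R\ge3$, or whether Theorem 1 holds for almost every $\theta$. Products of several irregular graphs are not covered, except by treating them as the single factor $\mathcal G_0$.

## Appendix A. Reduction to matrices

A *pattern* is a set $\mathcal P\subseteq[N_0]\times[n_1]\times\dots\times[n_R]$. It represents the union of cells

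$$\Omega_{\mathcal P}=\bigcup_{\omega\in\mathcal P}\{\omega_0\}\times\prod_{r=1}^R\Big[\frac{\omega_r-1}{n_r},\frac{\omega_r}{n_r}\Big).$$

Replacing $n_r$ by a multiple *refines* the pattern without changing this set. The pattern *covers* $\Omega$ if $\Omega$ lies in the interior of $\Omega_{\mathcal P}$. Let $\mathcal P_n$ consist of the cells of side $1/n$ that meet the $1/n$-neighborhood of $\Omega$. It covers $\Omega$, and its cells lie within distance $2/n$ of $\Omega$.

A *sampler* for $\mathcal P$ is a list of matrices $X_r\in\mathbb C^{a_r\times n_r}$, $r\in[R]$, such that the vectors $\bigotimes_{r=0}^Rx_{r,\omega_r}$, $\omega\in\mathcal P$, are independent. Here $x_{r,i}$ is column $i$ of $X_r$. The *rates* of the sampler are $a_r/n_r$.

Suppose that matrices are given on all axes except possibly $r$. Let $V_i$ be the span of the vectors $\bigotimes_{s\ne r}x_{s,\omega_s}$ with $\omega\in\mathcal P$ and $\omega_r=i$. Call axis $r$ *$\kappa$-balanced* if these vectors are independent for each $i$, and

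$$\sum_i\dim(V_i\cap Z)\le\kappa\dim Z\quad\text{for every subspace }Z.\tag{5}$$

In a sampler, axis $r$ is $a_r$-balanced, because the spaces $x_{r,i}\otimes(V_i\cap Z)$ form a direct sum inside $\mathbb C^{a_r}\otimes Z$. The next lemma shows that Fourier rows almost attain this bound.

**Lemma 1.** *Let $V_1,\dots,V_n\subseteq\mathbb C^b$ satisfy (5), and let $\gamma$ be a primitive $N$th root of unity. Split $\{0,\dots,N-1\}$ into $n$ intervals of at most $\lceil N/n\rceil$ elements, and let $w_m\in V_i$ for $m$ in the $i$th interval. If $L\ge\kappa(N/n+b)$ is an integer and*

$$y_s:=\sum_m\gamma^{ms}w_m=0\qquad(0\le s<L),$$

*then every $w_m$ is zero.*

*Proof.* Suppose that the $w_m$ span a space $Z$ of dimension $z\ge1$, and identify $Z$ with $\mathbb C^z$. The polynomial $g(t)=\sum_{s<N}y_st^s$ satisfies $g(\gamma^{-m})=Nw_m$, so its coordinates are linearly independent. After a change of basis, they have distinct degrees $e_1,\dots,e_z<N$. Put

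$$\Delta(t)=\det\big[g(t),g(\gamma^{-1}t),\dots,g(\gamma^{-(z-1)}t)\big].$$

The coefficient of $t^{e_1+\dots+e_z}$ is a nonzero multiple of the Vandermonde determinant of the distinct numbers $\gamma^{-e_k}$. Thus $\Delta\ne0$, and $\deg\Delta\le z(N-1)$.

The polynomial $\Delta$ vanishes to order at least $zL$ at $0$. At $\gamma^{-m}$ it vanishes to order at least $z-\rho_m$, where $\rho_m$ is the rank of $w_m,\dots,w_{m+z-1}$, with indices modulo $N$. Counting zeros gives $\sum_m\rho_m\ge z(L+1)$.

Each of the $n$ intervals meets at most $N/n+z$ of these windows. Hence

$$\sum_m\rho_m\le(N/n+b)\sum_i\dim(V_i\cap Z)\le Lz,$$

a contradiction. ∎

Now consider periodic grids with

$$\mathcal L_r=\{v:\ (h_rv\bmod N_r)<L_r\},\qquad\gcd(h_r,N_r)=1.\tag{6}$$

Let $h_r'$ be the inverse of $h_r$ modulo $N_r$. Put $\gamma_r=e^{2\pi ih'_r/N_r}$ and $F_r=(\gamma_r^{sm})_{0\le s<L_r,\,0\le m<N_r}$. For $\xi\in[0,1)^R$, define the *fiber*

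$$\mathcal P[\xi]=\{(k,m):\ 0\le m_r<N_r,\ (k,(\xi+m)/N)\in\Omega_{\mathcal P}\},$$

with vector operations taken coordinatewise. As usual in multicoset sampling [6], Parseval's identity gives

$$\sum_{\ell\in\mathbb Z^R}|x(p,v+N\ell)|^2=\frac1{N_{[R]}^2}\int_{[0,1)^R}\Big|\sum_{(k,m)\in\mathcal P[\xi]}u_k(p)\,e^{2\pi i\langle m/N,v\rangle}\,\hat x\Big(k,\frac{\xi+m}N\Big)\Big|^2d\xi$$

for signals with spectrum in $\Omega_{\mathcal P}$. Only finitely many distinct fibers occur. Summing over $p\in\mathcal L_0$ and the selected residues $v$ therefore proves the *fiber criterion*: the grid (6) is stable for $\Omega_{\mathcal P}$ if $(F_r)$ is a sampler for every fiber.

**Lemma 2.** *Let $\mathcal P$ have a sampler with rates $a_r/n_r<\delta_r$, and put $L_r=\lceil\delta_rN_r\rceil$. If each $N_r$ is sufficiently large given $N_1,\dots,N_{r-1}$, then every grid (6) is stable for $\Omega_{\mathcal P}$.*

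*Proof.* Fix $\xi$. For $r=1,\dots,R$ in turn, replace $X_r$ by $F_r$. At the same time, replace each index $i\in[n_r]$ by the interval of integers $m$ for which $(\xi_r+m)/N_r$ lies in cell $i$. This interval has at most $\lceil N_r/n_r\rceil$ elements.

Before step $r$ we have a sampler, so axis $r$ is $a_r$-balanced. The ambient dimension is $b=|\mathcal L_0|\prod_{1\le s<r}L_s\prod_{s>r}a_s$. For large $N_r$, independently of $\xi$ and $h$, we have $L_r\ge a_r(N_r/n_r+b)$. Lemma 1 then shows that we still have a sampler after the step. After step $R$, the fiber criterion applies. ∎

**Lemma 3.** *We have $\delta\in\mathcal D(\Omega)$ if and only if some pattern covering $\Omega$ has a sampler with rates $a_r/n_r<\delta_r$. The $n_r$ can then be taken arbitrarily large.*

*It also suffices that a covering pattern has matrices of such rates on all axes except $r$, and that axis $r$ is $\kappa$-balanced with $\kappa/n_r<\delta_r$.*

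*Proof.* Given a sampler, apply Lemma 2 with a vector strictly between its rates and $\delta$. For the last assertion, refine axis $r$ to a large multiple $N$ of $n_r$. Lemma 1 supplies the missing matrix, with rate tending to $\kappa/n_r$.

For the converse, we use Landau's concentration argument [5]. An admissible grid satisfies (1) on $\Omega_{\mathcal P_n}$ for some $n$. Fix $0<\tau<A/(Rn)$, and choose long intervals $I_r$ on which the density of $\mathcal L_r$ is close to $D^-(\mathcal L_r)$.

Let $\Pi$ be the projection of $\ell^2(\mathbb Z)$ onto the frequencies $[0,1/n)$, with convolution kernel $\psi\in\ell^2$. The operator $C=\Pi1_{I_r}\Pi$ has trace $|I_r|/n$, and

$$\operatorname{tr}(C-C^2)=\sum_{v\in I_r,\ v'\notin I_r}|\psi(v-v')|^2=o(|I_r|).$$

Its eigenvectors with eigenvalue at least $1-\tau$ therefore span a space of dimension $M_r\ge(1-o(1))|I_r|/n$. Modulating this space into the $n$ cells gives orthogonal spaces $H_{r,i}$. By Cauchy–Schwarz, a unit vector in their sum has energy at most $n\tau$ outside $I_r$.

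Consequently, a unit signal in $\bigoplus_{\omega\in\mathcal P_n}u_{\omega_0}\otimes\bigotimes_rH_{r,\omega_r}$ has energy less than $A$ outside $\prod_rI_r$. By (1), its samples inside this box are not all zero.

Let $X_r$ list the values on $\mathcal L_r\cap I_r$ of bases of the spaces $H_{r,i}$. These matrices form a sampler for the refinement with $n_r=nM_r$. Their rates are below $\delta_r$ when the intervals are long enough. ∎

## Appendix B. Proof of Theorem 1

Fix a rational vector $\delta$, a pattern $\mathcal P$ having a sampler with rates below $\delta$, and an integer $j\geq1$. Let $\Omega_{\mathcal P,j}$ consist of the frequencies at distance more than $1/j$ from the complement of $\Omega_{\mathcal P}$, within each copy of $\mathbb T^R$. We claim that (2) is stable for $\Omega_{\mathcal P,j}$ for all $\theta$ in a dense open set.

By Lemma 2, for rapidly increasing primes $N_r$ and any nonzero residues $h_r$, there is a grid (6) that is stable for $\Omega_{\mathcal P}$ and has $(L_r+2)/N_r<\delta_r$. The corresponding points $(h_r/N_r)_r$ are dense in $\mathbb T^R$. Fix one such point, and let $A$ be the constant of its grid.

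Choose a unit vector $\phi\in\ell^2(\mathbb Z^R)$ with spectrum within $1/j$ of zero. Choose $T$ such that $\sum_{\|v\|_\infty>T}|\phi(v)|^2\le A/2$. Suppose that $|\theta_r-h_r/N_r|<1/(TN_r)$ for all $r$.

Given $q\in\mathbb Z^R$, choose integers $m_r$ with $q_r\theta_r+m_r/N_r\in[1/N_r,2/N_r)$. Suppose that $|v_r-q_r|\le T$ and $h_r(v_r-q_r)\equiv m_r+s\pmod{N_r}$ for some $0\le s<L_r$. Then $v_r\theta_r$ is congruent modulo $1$ to a number in $(0,(L_r+2)/N_r)$.

Thus, within distance $T$ of $q$, the grid $\mathcal L$ of (2) contains a translate $\mathcal L^q$ of the periodic grid. If $x$ has spectrum in $\Omega_{\mathcal P,j}$, then $\phi(\cdot-q)x$ has spectrum in $\Omega_{\mathcal P}$. Applying (1) to these signals and summing over $q$ yields

$$A\|x\|^2\le\sum_q\sum_{(p,v)\in\mathcal L^q}|\phi(v-q)x(p,v)|^2\le\sum_{(p,v)\in\mathcal L}|x(p,v)|^2+\frac A2\|x\|^2 .$$

This proves the claim.

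There are countably many triples $(\delta,\mathcal P,j)$, so the intersection of the dense open sets is residual. Now let $\delta\in\mathcal D(\Omega)$. Lemma 3 gives a covering pattern with a sampler whose rates are below some rational $\delta'<\delta$. For large $j$, the set $\Omega_{\mathcal P,j}$ is a neighborhood of $\Omega$. Since the grids (2) increase with $\delta$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

Let $\delta\in\mathcal D(\Omega)$. Lemma 3 gives a covering pattern whose time axis is $a$-balanced with $a/n<\delta$. Each $J(f)$ lies in a slice of this pattern, so the corresponding columns are independent. Moreover, $V(f)\subseteq V_i$ on cell $i$. Hence (5) gives $\delta^\star\le a/n<\delta$.

Conversely, assume independence and let $\delta>\delta^\star$. Suppose that a set $J$ of modes lies in no $J(f)$. Then the compact sets $\{f:(k,f)\in\Omega\}$, $k\in J$, have empty intersection, and so do small neighborhoods of them. For large $n$, every slice of $\mathcal P_n$ therefore lies in some $J(f)$ and has independent columns.

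The slice at frequency $f$ equals $J(f)$ outside a set whose measure tends to zero. Thus, uniformly in $Z$,

$$\frac1n\sum_i\dim(V_i\cap Z)\le(\delta^\star+o(1))\dim Z .$$

The last assertion of Lemma 3 gives $\delta\in\mathcal D(\Omega)$. ∎

## Appendix D. Proof of Theorem 4

Suppose that a nonzero signal vanishes on the grid. Let $w$ list its nonzero Fourier coefficients, with support $\mathcal Q\subseteq\mathcal P$. Put $b_r=\lceil3RL_r/2\rceil$, $b_r'=\min(b_r,N_r)$ and $\gamma_r=e^{2\pi i/N_r}$.

Let $F$ have entries $\prod_r\gamma_r^{s_rm_r}$, for $0\le s_r<b'_r$ and $m\in\mathcal Q$. Since $2b_r-1\le3RL_r$, every entry of $F\operatorname{diag}(w)F^T$ is a sample. This product is therefore zero, and Sylvester's rank inequality gives $\operatorname{rank}F\le|\mathcal Q|/2$.

Replace each $\gamma_r$ by $\gamma_r^{g_r}$, with independent uniformly random nonzero residues $g_r$. Because the primes are distinct, this substitution is a Galois automorphism and preserves the rank. Let $T$ be the Gram matrix of the normalized columns.

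For $m\not\equiv0\pmod{N_r}$, Parseval's identity gives

$$\mathbb E\Big|\frac1{b'_r}\sum_{s<b'_r}\gamma_r^{g_rsm}\Big|^2=\frac{N_r/b_r'-1}{N_r-1}\le\frac1{b_r}.$$

Grouping pairs of columns by the coordinates in which they differ bounds the frame potential:

$$\mathbb E\operatorname{tr}T^2\le|\mathcal Q|\sum_{S\subseteq[R]}\frac{d_S(\mathcal P)}{b_S}\le|\mathcal Q|\Big(1+\frac2{3R}\Big)^R<2|\mathcal Q| .$$

For some choice of the $g_r$, we get $\operatorname{rank}F\ge(\operatorname{tr}T)^2/\operatorname{tr}T^2>|\mathcal Q|/2$, a contradiction. ∎

## Appendix E. Proof of Theorem 3

### E.1. Parts (a) and (b)

A sampler has $d_S(\mathcal P)\le a_S$, since the columns indexed by one section lie in a space of dimension at most $a_S$. A covering pattern has $d_S(\Omega)\le d_S(\mathcal P)/n_S$. Lemma 3 now gives (a), and with it the forward implications in (c) and (d).

Next, $d_S(\mathcal P_n)/n^{|S|}\to d_S(\Omega)$. Indeed, take largest sections of $\Omega_{\mathcal P_n}$, and pass to a subsequence along which their fixed coordinates converge. By compactness, these sections eventually lie in every neighborhood of the limiting section of $\Omega$.

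All hypotheses of the remaining implications are strict inequalities. We can therefore choose a rational $\delta'<\delta$ and a large $n$ such that the numbers $a_r=\delta'_rn$ are integers and the hypotheses hold with $(\mathcal P_n,a)$ in place of $(\Omega,\delta)$. From now on, write $\mathcal P=\mathcal P_n$ and $d_S=d_S(\mathcal P)$.

For (b), take large distinct primes $N_r$ and put $L_r=\lceil\delta_r'N_r\rceil$. Every fiber satisfies

$$d_S(\mathcal P[\xi])\le d_S\prod_{r\in S}\lceil N_r/n\rceil\le L_S .$$

Theorem 4 and the fiber criterion give an admissible grid with densities at most $3RL_r/N_r<3R\delta_r$.

### E.2. A Gaussian estimate

We use the following estimates of Haagerup and Thorbjørnsen [18]. Let $Y_\ell$ be independent $M\times M$ matrices with independent $\mathcal{CN}(0,1/M)$ entries. Let $W=\sum_\ell A_\ell\otimes Y_\ell$, where $\sum_\ell A_\ell A_\ell^H\preceq I$. For $0\le t\le M/(2\max(c,1))$,

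$$\mathbb E\exp(\pm tW^HW)\preceq\exp\big(\pm(\sqrt c\pm1)^2t+(c+1)^2t^2/M\big)\,I .$$

The upper signs hold if $\sum_\ell A_\ell^HA_\ell\preceq cI$. The lower signs hold if this sum equals $cI$ and $c\ge1$.

Write $\sigma(W)=\min_{\|y\|=1}\|Wy\|$. Let $M\to\infty$, with coefficient dimensions polynomial in $M$. Fix $g,h>0$, and assume that $\sum_\ell A_\ell A_\ell^H\preceq g^2I$. Rescaling, taking traces and applying Markov's inequality with $t=\sqrt M$ gives

$$\begin{aligned}\textstyle\sum_\ell A_\ell^HA_\ell\preceq h^2I&\ \Longrightarrow\ \|W\|\le h+g+o(1),\\ \textstyle\sum_\ell A_\ell^HA_\ell\succeq h^2I&\ \Longrightarrow\ \sigma(W)\ge h-g-o(1).\end{aligned}\tag{7}$$

For the second line, first multiply each $A_\ell$ on the right by the contraction $h(\sum_\ell A_\ell^HA_\ell)^{-1/2}$. Both bounds hold *with overwhelming probability*: for any fixed tolerance, the failure probability decays faster than every power of $M$.

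Let $\mathcal T$ be a finite set of axes, with positive integers $a_t$. Let the matrices $G_{t,j}\in\mathbb C^{a_tM\times M}$ be independent, with independent $\mathcal{CN}(0,1/(a_tM))$ entries. For a fixed nonempty list $\mathcal A$ of tuples indexed by $\mathcal T$, with repetitions allowed, form the block row

$$B(\mathcal A)=\Big[\bigotimes_{t\in\mathcal T}G_{t,\alpha_t}\Big]_{\alpha\in\mathcal A}.$$

Put $\mu_S=(d_S(\mathcal A)/a_S)^{1/2}$ for $S\subseteq\mathcal T$, where $d_S$ counts repetitions.

**Lemma 4.** *With overwhelming probability, $B=B(\mathcal A)$ satisfies*

$$\|B\|\le\sum_S\mu_S+o(1),\qquad\sigma(B^H)\ge\mu_{\mathcal T}-\sum_{S\ne\mathcal T}\mu_S-o(1).$$

*If $\mathcal A$ has no repetitions, then also $\sigma(B)\ge1-\sum_{S\ne\emptyset}\mu_S-o(1)$. The bound on $\|B\|$ holds in expectation as well.*

*Proof.* We use induction on $|\mathcal T|$. If $\mathcal T$ is empty, then $B$ is a row of ones and the claims are immediate.

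Otherwise fix $t\in\mathcal T$. Let $B_j$ be the block row of the sublist with $\alpha_t=j$, after erasing coordinate $t$, and let $B'=[B_j]_j$. Write $G_{t,j}=a_t^{-1/2}\sum_se_s\otimes Y_{j,s}$, with $e_s$ the standard basis of $\mathbb C^{a_t}$.

Up to permutations of rows and columns, $B=\sum_{j,s}A_{j,s}\otimes Y_{j,s}$. The coefficients are independent of the $Y_{j,s}$ and satisfy

$$\sum A_{j,s}^HA_{j,s}=\bigoplus_jB_j^HB_j,\qquad\sum A_{j,s}A_{j,s}^H=a_t^{-1}I\otimes B'B'^H .$$

Apply (7), conditionally on the coefficients, to $B$ and $B^H$. Up to $o(1)$,

$$\begin{aligned}\|B\|&\le\max_j\|B_j\|+a_t^{-1/2}\|B'\|,\\ \sigma(B)&\ge\min_j\sigma(B_j)-a_t^{-1/2}\|B'\|,\\ \sigma(B^H)&\ge a_t^{-1/2}\sigma(B'^H)-\max_j\|B_j\| .\end{aligned}$$

For $S\subseteq\mathcal T\setminus\{t\}$, the list of $B_j$ has section count at most $d_S(\mathcal A)$, and that of $B'$ has section count $d_{S\cup\{t\}}(\mathcal A)$. Substituting the inductive bounds proves the three claims.

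Finally, $\mathbb E\|B\|_F^2$ is polynomial in $M$. The failure event therefore contributes $o(1)$ to $\mathbb E\|B\|$. ∎

### E.3. Part (c)

Put $\varepsilon=81^{-R}$. We have $|\mathcal P|\le a_{[R]}$, and $d_S\le\varepsilon a_S$ for proper $S$. Add points to $\mathcal P$, each with a new index on every axis, until $|\mathcal P|=a_{[R]}$. This does not change $d_S$ for proper $S$. We discard the added points and indices at the end.

Let $\mathcal T=\{2,\dots,R\}$. Refine these axes by a factor $M$, and take $X_r=[G_{r,j}]_j$ on them. We show that, for large $M$, axis $1$ is $a_1$-balanced with positive probability. Lemma 3 then proves (c).

Put

$$B_i=\Big[\bigotimes_{r\in\mathcal T}G_{r,\omega_r}\Big]_{\omega\in\mathcal P,\ \omega_1=i},\qquad B=[B_i]_i .$$

The space $V_i$ is the range of $B_i$. The matrix $B$ has $m=a_{\mathcal T}M^{R-1}$ rows and $a_1m$ columns.

*Step 1: lower frame bounds.* For $B_i$ we have $\mu_S\le\sqrt\varepsilon$ when $S\ne\emptyset$. For $B$ we have $\mu_{\mathcal T}=\sqrt{a_1}$, and $\mu_S\le\sqrt{\varepsilon a_1}$ otherwise. Since $(1-2^{R-1}9^{-R})^2>3/4$, Lemma 4 gives, with overwhelming probability,

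$$B_i^HB_i\succeq\tfrac34I\quad\text{for all }i,\qquad BB^H\succeq\tfrac34a_1I.\tag{8}$$

*Step 2: a spectral gap.* On block-diagonal matrices $H=\bigoplus_iH_i$, define

$$\Psi(H)=\sum_iB_iH_iB_i^H .$$

Its mean is $(\mathbb E\Psi)(H)=(\operatorname{tr}H/m)I$. We bound $\Psi-\mathbb E\Psi$ in the operator norm induced by the Frobenius norms.

Up to permutations, the matrix of $\Psi$ is the block row of the products

$$\bigotimes_{r\in\mathcal T}\big(G_{r,\omega_r}\otimes\overline{G_{r,\omega'_r}}\big),\qquad\omega,\omega'\in\mathcal P,\quad\omega_1=\omega'_1 .$$

Split each factor into its mean and its centered part. The mean is zero if $\omega_r\ne\omega'_r$. Otherwise it is the map $E_r:H\mapsto\frac{\operatorname{tr}H}{a_rM}I$, which has norm $a_r^{-1/2}$.

Expanding gives $\Psi-\mathbb E\Psi=\sum_{\emptyset\ne T\subseteq\mathcal T}\Psi_T$, where $T$ is the set of centered factors. Only pairs $(\omega,\omega')$ that agree on $C=[R]\setminus T$ contribute to $\Psi_T$.

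Let $g,g'$ be independent copies of a centered Gaussian vector, and let $\Gamma$ be a real-bilinear map into a normed space. Jensen's inequality and the rotation to $(g\pm g')/\sqrt2$ give

$$\mathbb E\|\Gamma(g,g)-\mathbb E\Gamma(g,g)\|\le\mathbb E\|\Gamma(g,g)-\Gamma(g',g')\|\le2\,\mathbb E\|\Gamma(g,g')\| .$$

Applying this once for each $r\in T$, we obtain

$$\mathbb E\|\Psi_T\|\le2^{|T|}a_{C\setminus\{1\}}^{-1/2}\ \mathbb E\|B(\mathcal A_T)\| .$$

Here $\mathcal A_T$ lists the tuples $(\omega_T,\omega'_T)$ over all contributing pairs, and its $2|T|$ axes carry independent Gaussian families.

Consider a section of $\mathcal A_T$ with free coordinates $S\subseteq T$ in $\omega$ and $S'\subseteq T$ in $\omega'$. Choosing first $\omega$ and then $\omega'$, or the reverse, bounds its size by

$$\min\big(d_{C\cup S}\,d_{S'},\ d_{C\cup S'}\,d_S\big)\le\varepsilon\,a_Ca_Sa_{S'} .$$

Indeed, every section count is at most the corresponding product of the $a_r$, and a proper set gains a factor $\varepsilon$. The first product involves a proper set unless $S=T$ and $S'=\emptyset$. In that case the second product does.

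Lemma 4 gives $\mathbb E\|B(\mathcal A_T)\|\le4^{|T|}\sqrt{\varepsilon a_C}+o(1)$. Summing over $T$,

$$\mathbb E\|\Psi-\mathbb E\Psi\|\le(9^{R-1}-1)\sqrt{\varepsilon a_1}+o(1)\le\tfrac19\sqrt{a_1}$$

for large $M$. By Markov's inequality, some realization satisfies both (8) and $\|\Psi-\mathbb E\Psi\|\le\frac14\sqrt{a_1}$. Fix such a realization.

Let $\Pi$ be a block-diagonal orthogonal projection of rank $\beta a_1m$, and let $Q$ be an orthogonal projection of rank $\zeta m$. Cauchy–Schwarz gives

$$\frac{\operatorname{tr}(Q\,\Psi(\Pi))}{a_1m}\le\beta\zeta+\tfrac14\sqrt{\beta\zeta}.\tag{9}$$

*Step 3: exact balance.* By (8), each $B_i$ is injective. Suppose that a subspace $Z$ violates (5) with $\kappa=a_1$. Let $Q$ project onto $Z$, and let the $i$th block of $\Pi$ project onto $B_i^{-1}Z$. Then $\beta>\zeta$, so $\beta>0$ and $\zeta<1$. Also $(I-Q)\Psi(\Pi)=0$.

It follows that $\operatorname{tr}(Q\Psi(\Pi))=\operatorname{tr}\Psi(\Pi)$. By (8) and (9),

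$$\tfrac34\beta\le\beta\zeta+\tfrac14\sqrt{\beta\zeta}\le\beta\big(\zeta+\tfrac14\big),$$

so $\zeta\ge1/2$.

It also follows that $\operatorname{tr}((I-Q)\Psi(I-\Pi))=\operatorname{tr}((I-Q)BB^H)$. Using (8), and (9) for the complementary projections,

$$\tfrac34(1-\zeta)\le(1-\beta)(1-\zeta)+\tfrac14\sqrt{(1-\beta)(1-\zeta)}\le(1-\zeta)\big(\tfrac54-\beta\big),$$

so $\beta\le1/2$. This contradicts $\beta>\zeta$, and (c) is proved.

### E.4. Part (d)

Put $c_r=d_{\{r\}}$. We have $|\mathcal P|\le a_1a_2$ and $c_1/a_1+c_2/a_2<1$. By Lemma 3, it suffices to show that a generic $X_1\in\mathbb C^{a_1\times n}$ makes axis $2$ $a_2$-balanced.

Let $I_j=\{i:(i,j)\in\mathcal P\}$ and $p_j=|I_j|\le c_1$, omitting empty slices. Generic columns indexed by $I_j$ are independent. Condition (5) is clear for $Z=0$ and $Z=\mathbb C^{a_1}$.

Suppose that (5) fails for a subspace $Z$ of dimension $z\ge1$ and codimension $\rho\ge1$. Put $e_j=\dim(V_j\cap Z)$, so that $E=\sum_je_j>a_2z$. Modulo $Z$, the columns of $X_1$ give a point of the variety $\mathcal Y\subseteq(\mathbb C^\rho)^n$ on which the vectors indexed by each $I_j$ have rank at most $p_j-e_j$.

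Fix an irreducible component of $\mathcal Y$, and let $h(I)$ be the dimension of its projection onto the vectors indexed by $I$. As a transcendence degree, $h$ is monotone and submodular. The dimension formula for matrices of bounded rank gives

$$h(I_j)\le\rho p_j-e_j(\rho-p_j+e_j).$$

Add singletons to the family $(I_j)$ until every index is covered $c_2$ times. Shearer's inequality [19], which holds for every monotone submodular function with $h(\emptyset)=0$, bounds $c_2h([n])$ by the sum of $h$ over this family. Hence

$$c_2\operatorname{codim}\mathcal Y\ge\sum_je_j(\rho-p_j+e_j)\ge E\Big(\rho-c_1+\frac{c_1E}{|\mathcal P|}\Big)>a_2z\rho\Big(1-\frac{c_1}{a_1}\Big)\ge c_2z\rho .$$

The second inequality uses $p_j-e_j\le c_1(1-e_j/p_j)$ and $\sum_je_j^2/p_j\ge E^2/|\mathcal P|$. The third uses $E/|\mathcal P|>z/a_1$.

The subspaces $Z$ form a variety of dimension $z\rho$, which is less than $\operatorname{codim}\mathcal Y$. So the matrices $X_1$ admitting such a $Z$ lie in a proper algebraic subset. There are finitely many choices of $z$ and $(e_j)$, and a generic $X_1$ avoids all of them.

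For sharpness, take $\Omega=[0,\frac14]^2\cup[\frac12,\frac34]^2$ and $\delta=(\frac12,\frac12)$. The sum in (d) equals $1$, and $|\Omega|<\delta_1\delta_2$. If $\delta\in\mathcal D(\Omega)$, Lemma 3 gives a sampler with $n_r$ large and $a_r<n_r/2$.

On axis $r$, the two intervals index disjoint sets of columns, each independent and of size at least $n_r/4$. Their spans must share a nonzero vector $y_r$. Then $y_1\otimes y_2$ lies in the span of the columns of each square, contradicting independence. ∎
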